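# A DIMENSION THRESHOLD FOR ADDITIVE REGRESSION WITH GENERIC SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of an additive model are usually estimated under the assumption that the covariates, or at least their pairs, have a density. We consider covariates $X=\Phi(Z)$, where the latent variable $Z$ has a compactly supported law and the map $\Phi$ is generic. An example is any continuous map plus an arbitrarily small Matérn field of any order. The components depend on disjoint blocks of covariates, the largest of size $m$. If the local dimension of the law of $Z$ exceeds $m$ almost everywhere, we prove that almost every $\Phi$ gives a design free of concurvity in a local sense: on each cube inside an open set of full probability, the regression function determines a component up to a constant, stably in $L^2$. The number of components is arbitrary, and no pair of blocks need have a density. If the dimension is below $m$, then for a Lipschitz Matérn perturbation of a Lipschitz map all covariates are functions of one block. Above the threshold, a two-step wavelet estimator adaptively attains the oracle minimax rate on these cubes. This holds for independent observations, sub-Gaussian errors and Besov components whose Hölder order exceeds half their number of variables.

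*AMS subject classifications.* Primary 62G08; secondary 62G20, 28A80.

*Key words and phrases.* Additive regression, concurvity, intrinsic dimension, singular design, oracle rate, wavelet thresholding.

## 1. Introduction

The appeal of an additive model is that its terms can be inspected one at a time. Let $X=(X_1,\dots,X_d)$ consist of $d\ge2$ disjoint blocks $X_u\in\mathbb R^{m_u}$, and put $m=\max_um_u$ and $M=\sum_um_u$. The model is

$$\mathbb E(Y\mid X=x)=g_1(x_1)+\cdots+g_d(x_d),\tag{1.1}$$

and the classical case is $m=1$. Inspecting a term makes sense only if the sum determines it stably. The failure of this property is called concurvity [Buja, Hastie and Tibshirani (1989)].

The existing theory mostly excludes concurvity by means of densities. Stone (1985) obtained one-dimensional rates under a joint density bounded away from zero and infinity. Under such a density, Zhang and Wong (2003) showed that each component can be estimated at its own oracle rate, that is, the rate available when the others are known, even if the components lie in different Besov classes. Smooth backfitting rests on one- and two-dimensional densities [Mammen, Linton and Nielsen (1999)]. Further results for designs with densities are given by Horowitz, Klemelä and Mammen (2006), van de Geer and Muro (2014) and Ferrere, Gamboa and Loubes (2026). Breiman and Friedman (1985) and Wahl (2014) use abstract hypotheses instead: compact conditional expectation operators with no exact relations, or a positive angle between component spaces. These hypotheses take the absence of concurvity as given, and the usual way to verify them is again through densities.

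Covariates are often driven by a few latent variables, and their law is then singular. Methods that adapt to intrinsic dimension [Bickel and Li (2007)] recover the sum in (1.1), but do not address its terms. How small can the intrinsic dimension be before the terms are lost? A joint density requires dimension $M$. A density for two blocks of size $m$ requires dimension $2m$.

We show that for generic designs the threshold is $m$. Let $X=\Phi(Z)$, where $Z$ has a compactly supported law $\mu$.

1. Suppose that $\mu$ has local dimension greater than $m$ almost everywhere and that $\Phi$ is generic in the sense of Definition 2. Then, almost surely, the sum controls each component in $L^2$, up to a constant, on every cube in an open set of full probability. No other regularity of $\mu$ is needed, and $d$ is arbitrary (Theorem 1).
2. If the dimension is less than $m$, then almost every linear perturbation of a Lipschitz map makes $X$ a function of one block (Theorem 2). This direction follows from a known embedding theorem.
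3. In the first case, one estimator attains the oracle rate $n^{-2s_v/(2s_v+m_v)}$ on such cubes, without knowing the design or the Besov indices. We assume independent observations, sub-Gaussian errors and $s_u>m_u/2+m_u/p_u$ for all $u$ (Theorem 3).

For example, any number of scalar effects can be separated when the covariates are generic functions of a point on the Sierpiński triangle. Any number of bivariate terms in disjoint pairs can be separated with three latent variables. For Lipschitz $\Phi$, every pair of blocks has a singular law in both examples.

The reason is that a block of size less than the latent dimension takes each typical value at many distant latent points. A generic map moves these points independently, so an additive relation faces more independent constraints than it can satisfy. The proof has two parts. First, after a small part of $\mu$ is discarded, the conditional expectation operators between blocks are compact, although they need not have kernels. This leaves a finite-dimensional space of relations on a suitable core of the design. Second, that space is already determined when a thin family of latent cubes is left out, and those cubes then destroy every relation that is not locally constant.

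Several ingredients come from elsewhere. The notion of genericity is in the spirit of Sauer, Yorke and Casdagli (1991). The discarding step is the energy argument of Kaufman (1968) for the projection theorem of Marstrand (1954). Our martingale is an operator-valued relative of those used by Shmerkin and Suomala (2018) for projections of random measures, and our cores imitate the $k$-cores of a graph. On smooth manifolds, related facts are classical. Generic planar webs have no additive relations [Blaschke and Bol (1938)], and averaging operators are smoothing under a curvature condition [Christ, Nagel, Stein and Wainger (1999)]. Both use a differential structure that a general $\mu$ lacks.

Section 2 contains definitions and cited tools. The estimator is constructed in Section 3, and the results are stated in Section 4. The theorems are proved in Section 5 and the lemmas in the Appendix.

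## 2. Generic maps, separation and Besov spaces

We write $|x|$ for the maximum norm of a point, $|A|$ for Lebesgue measure and $\Phi_*\mu$ for the image of $\mu$ under $\Phi$. Cubes in $\mathbb R^{m_u}$ are closed and parallel to the axes. For $g=(g_1,\dots,g_d)$ and a cube $I$, put

$$g^+(x)=\sum_ug_u(x_u),\qquad V_I(f)=\min_{c\in\mathbb R}\int_I(f-c)^2.$$

**Definition 1.** The local dimension of a measure $\mu$ on $\mathbb R^D$ at $z$ is

$$\dim_\mu(z)=\liminf_{t\downarrow0}\frac{\log\mu\{z':|z'-z|\le t\}}{\log t}.$$

**Definition 2.** A random continuous map $\Phi:\mathbb R^D\to\mathbb R^M$ is *generic* on an open set $\mathcal U$ if every point of $\mathcal U$ is the center of a closed ball $B$ with the following property. For each $C^\infty$ map $U$, the restrictions of $\Phi$ and $\Phi+U$ to $B$ have mutually absolutely continuous laws.

The main example is $\Phi^\circ+W$, where $\Phi^\circ$ is any continuous map and the coordinates of $W$ are independent Gaussian Matérn fields of any orders and any positive variances. Their Cameron–Martin spaces are Sobolev spaces, which contain all smooth compactly supported functions. Taking $\Phi^\circ$ to be the identity gives an arbitrarily small deformation of a given design.

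A second example is the delay map $z\mapsto(h(z),h(Sz),\dots,h(S^{M-1}z))$. Here $S$ is a smooth diffeomorphism and $h$ is a continuous function plus a Matérn field. This map is generic off the set of periodic points of period less than $M$. Indeed, if $B,SB,\dots,S^{M-1}B$ are disjoint, every smooth change of the map on $B$ comes from a smooth change of $h$.

**Definition 3.** A finite measure $P$ on $\mathbb R^M$ is *separating* if there are open sets $O_u\subset\mathbb R^{m_u}$ such that $P$ is carried by $O=\prod_uO_u$ and the following holds. For every $v$ and every cube $I\subset O_v$, there are a compact set $K\subset O$ and a constant $C$ with

$$V_I(g_v)\le C\int_K(g^+)^2\,dP\qquad\text{for all bounded Borel }g.\tag{2.1}$$

No smoothness of $g$ is involved in (2.1). Testing it on indicators shows that $O_v$ lies in the support of the $v$th marginal.

**Lemma 2.1.** *Let $P_1,P_2,\ldots\le P$ be separating, with open sets $O_u^{(i)}$, and put $O_u=\bigcup_iO_u^{(i)}$. If $P$ is carried by $\prod_uO_u$, then $P$ is separating with these sets.*

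Let $B^s_{p,q}(H)$ be the Besov ball of radius $H$ on the unit cube of the relevant dimension $m_u$, and let $r>s$ be an integer. We use two standard facts [Triebel (1992); Cohen, Daubechies and Vial (1993)].

First, if $s>m_u/p$, the members of this ball are uniformly bounded. They are approximated within $Ch^{s-m_u/p}$ in the supremum norm by piecewise polynomials of degree less than $r$ on cubes of side $h$.

Second, take a tensor-product wavelet basis of regularity $r$ on a cube $I\subset[0,1]^{m_v}$. Replace its scaling functions by an orthonormal basis of the mean-zero part of their span, and call this level $0$. We obtain an orthonormal basis $\{\psi_{j,l}\}$ of the mean-zero functions on $I$, with an increasing number $N_j\asymp2^{jm_v}$ of elements at level $j$. The coefficient vectors $\theta_j$ of a member of $B^s_{p,q}(H)$ satisfy

$$\|\theta_j\|_p\le C2^{-j(s+m_v/2-m_v/p)}.\tag{2.2}$$

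We also need three published results.

**Proposition 1** [matrix Bernstein inequality; Tropp (2012)]. *Let $G_i$ be finitely many independent symmetric $N\times N$ random matrices with $0\preceq G_i\preceq b\,\mathrm{Id}$, and let $\bar G=\sum_i\mathbb EG_i$. Then*

$$\Pr\Big(\Big\|\sum_iG_i-\bar G\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2b\|\bar G\|+2bt/3}\Big).$$

**Proposition 2** [Dodds and Fremlin (1979)]. *Let $S$ and $T$ be operators between two $L^2$ spaces with $0\le Sf\le Tf$ for all $f\ge0$. If $T$ is compact, so is $S$.*

**Proposition 3** [Barański, Gutman and Śpiewak (2020)]. *Let a probability measure $\mu$ on $\mathbb R^D$ be carried by a Borel set of zero $m$-dimensional Hausdorff measure, and let $\phi$ be a Lipschitz map from this set to $\mathbb R^m$. For Lebesgue almost every linear map $L$, the map $\phi+L$ is injective on a Borel set of full $\mu$-measure.*

## 3. Estimation procedure

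We observe $n$ independent copies of $(X,Y)$, where

$$Y=g^+(X)+\varepsilon$$

and $X$ has an unknown law $P$, rescaled to lie in $[0,1]^M$. Write $P_n$ for the sample average. We estimate $g_v$ on a cube $I\subset[0,1]^{m_v}$, up to a constant.

Fix an integer $r$, a number $\gamma\in(0,1)$ and a bound $\sigma$ for the noise level. Let $\mathcal S_n$ be the space of vectors $h=(h_1,\dots,h_d)$ in which $h_u$ is a piecewise polynomial of degree less than $r$ on the partition of $[0,1]^{m_u}$ into cubes of side $1/\lceil n^{(1-\gamma)/m_u}\rceil$. Put

$$\|h\|^2=\sum_u\int h_u^2,\qquad\|h\|_*^2=P_n(h^+)^2+\frac{\|h\|^2}{n},$$

$$\Lambda=\max_{0\ne h\in\mathcal S_n}\frac{V_I(h_v)}{\|h\|_*^2},\qquad\rho^2=\frac{\sigma^2\Lambda}{n}.$$

The number $\Lambda$ is a generalized eigenvalue computed from the covariates, and $\Lambda\le n$.

*Step 1.* Compute the undersmoothed fit $\check g$ that minimizes $P_n(Y-h^+)^2+\|h\|^2/n$ over $h\in\mathcal S_n$.

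*Step 2.* For each level $j$ with $N_j\le n$, proceed as follows.

(a) Compute $y_{j,l}=\int_I\check g_v\psi_{j,l}$.

(b) Choose the set $\hat S_j$ that maximizes $\sum_{l\in S}y_{j,l}^2-64\rho^2\operatorname{pen}(S)$. Here $\operatorname{pen}(S)=k\log(eN_j/k)$ if $S$ has $k\ge1$ elements, and $\operatorname{pen}(\emptyset)=0$.

The estimator is $\hat g_v=\sum_j\sum_{l\in\hat S_j}y_{j,l}\psi_{j,l}$.

**Remark 1.** The plan of undersmoothing and then thresholding is that of Zhang and Wong (2003). Their first step, marginal integration, evaluates the fit at points that are off the support of a singular design, so we use least squares. Step 2 is hard thresholding with the complexity penalty of Birgé and Massart (2001).

## 4. Theoretical results

The first two conditions concern the design.

**Condition 1.** The probability measure $\mu$ has compact support, and $\dim_\mu(z)>m$ for $\mu$-almost every $z$.

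**Condition 2.** The map $\Phi=(\Phi_1,\dots,\Phi_d)$ is generic on an open set $\mathcal U$ with $\mu(\mathcal U)=1$.

The other two concern the response.

**Condition 3.** $\mathbb E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

**Condition 4.** For every $u$ we have $g_u\in B^{s_u}_{p_u,q_u}(H)$, where $1\le p_u,q_u\le\infty$, $s_u<r$ and $(1-\gamma)(s_u-m_u/p_u)\ge m_u/2$.

Any indices with $s_u>m_u/2+m_u/p_u$ satisfy Condition 4 for large $r$ and small $\gamma$.

**Theorem 1.** *Assume Conditions 1 and 2.*

(a) *Almost surely, $P=\Phi_*\mu$ is separating.*

(b) *Suppose also that $\mu$ has a continuous density on $\mathcal U$ and that $\Phi$ is almost surely $C^1$. Then $O_v$ can be chosen to contain $\Phi_v(z)$ for every $z\in\mathcal U$ at which the density is positive and the derivatives of $\Phi_1,\dots,\Phi_d$ are all surjective.*

**Theorem 2.** *Let $\mu$ be a compactly supported probability measure with $\dim_\mu<m$ almost everywhere. Suppose that, on the support of $\mu$, the random map $\Phi$ is Lipschitz and its law is equivalent to that of $\Phi+L$ for every linear $L$. Let $m_u=m$. Then, for almost every $\Phi$, the vector $X$ is $P$-almost surely a Borel function of $X_u$, and $P$ is not separating.*

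**Theorem 3.** *Let $P$ be any separating probability measure on $[0,1]^M$, and let $I\subset O_v$ be a cube. Under Condition 3, uniformly over the components allowed by Condition 4,*

$$\mathbb E\,V_I(\hat g_v-g_v)=O\big(n^{-2s_v/(2s_v+m_v)}\big).$$

*For independent $N(0,\sigma^2)$ errors no estimator has a smaller order of maximal risk, even if the other components are known.*

Separation is preserved by translations and dilations. Under Conditions 1 and 2, Theorem 3 therefore applies to almost every realization of $\Phi$, which is held fixed as $n\to\infty$.

**Remark 2.** Genericity cannot be omitted. Let $X_1$ and $X_2$ have pairs of base-$2b$ digits drawn independently and uniformly from the pairs of equal parity. The marginals are uniform and the dimension is $2-\log2/\log(2b)$, which is as close to $2$ as we please. Yet each digit gives an exact additive relation.

The inequality in Condition 1 must also be strict. If $\mu$ is uniform on $[0,1]^m$ and $\Phi_u$ is $C^1$-close to the identity, then any $g_v$ with $v\neq u$ is cancelled by $g_u=-g_v\circ\Phi_v\circ\Phi_u^{-1}$.

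**Remark 3.** Some localization is unavoidable. If the design consists of two clusters with disjoint projections on each block, constants can be exchanged between components on each cluster separately. In Theorem 1(b), if $\mathcal U$ is connected and all its points qualify, the sum determines $g_v$ on the whole of $\Phi_v(\mathcal U)$ up to a single constant.

**Remark 4.** The constants in (2.1) depend on the realization of $\Phi$ and are not explicit. Theorem 1 does not cover interaction terms with shared variables, or perturbations confined to a finite-dimensional or analytic family.

## 5. Proofs of theorems

We prove Theorem 1 first for one explicit smooth perturbation. Fix a closed ball $B$ and a continuous map $\Phi^\circ:B\to\mathbb R^M$, and replace $\mu$ by its restriction to $B$. This does not decrease the local dimension. The letters $c$ and $C$ denote positive constants that may change from line to line.

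Let $\mathcal D_j$ be the family of half-open cubes of side $2^{-j}$ in a translated dyadic grid that meet $B$. Let $Q_j(z)\in\mathcal D_j$ contain $z$. For $Q\in\mathcal D_j$, $j\geq 2$, let $Q^*$ be the concentric cube of side $(1-j^{-2})2^{-j}$. Under a uniform translation, a given $z$ lies outside $Q_j(z)^*$ with probability at most $Dj^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the translation so that $\mu$-almost every $z$ lies in $Q_j(z)^*$ for all large $j$.

Choose smooth functions $0\le\chi_Q\le1$ that equal $1$ on $Q^*$, vanish off $Q$ and have $i$th derivatives of order $(j^22^j)^i$. Define

$$U(z)=Lz+\sum_{j\ge2}\tau_j\sum_{Q\in\mathcal D_j}\xi_Q\chi_Q(z),\qquad\tau_j=2^{-j^2}.\tag{5.1}$$

The entries of the matrix $L$ and of the *shifts* $\xi_Q\in\mathbb R^M$ are independent with density $(1-|t|)_+$. The series converges together with all its derivatives. By the shifts *inside* $Q$ we mean those of $Q$ and of its dyadic subcubes.

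Until the last step of the proof of Theorem 1, $\Phi$ denotes $\Phi^\circ+U$. Let $\Phi^{[j]}$ be obtained by keeping only the levels below $j$ in the series. Let $\mathcal F_j$ be generated by $L$ and the shifts of those levels. Then $|\Phi-\Phi^{[j]}|\le2\tau_j$.

For $k\ge2$, let $A_k$ be the set of $z\in B$ such that, for all $j\ge k$ and all $u$, we have $z\in Q_j(z)^*$ and

$$\mu\big\{z'\in Q_j(z):|\Phi^{[k]}_u(z')-\Phi^{[k]}_u(z)|\le\tau_{j+1}\big\}\le j^{-10}\tau_{j+1}^{m_u}.\tag{5.2}$$

This set is determined by $\mathcal F_k$.

**Lemma 5.1.** *Almost surely, $\bigcup_kA_k$ has full $\mu$-measure. Moreover, if $j\ge k$, $Q\in\mathcal D_j$ and $J\subset\mathbb R^{m_u}$ is a cube of side at least $\tau_{j+1}$, then always*

$$\mu\{z\in A_k\cap Q:\Phi_u(z)\in J\}\le Cj^{-10}|J|.\tag{5.3}$$

*The same bound holds with $\Phi^{[j]}$ or $\Phi^{[j+1]}$ in place of $\Phi$.*

Now fix $k$ and condition on $\mathcal F_k$. All levels considered below are at least $k$. Put

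$$\lambda=\mu|_{A_k},\qquad\nu=\Phi_*\lambda,\qquad\nu_Q=\Phi_*(\lambda|_Q).$$

For $z\in A_k$, the $u$th block of $\Phi(z)-\Phi^{[j]}(z)$ has a density $\varphi_{j,u}$ that does not depend on $z$. It is supported in $\{|x|\le2\tau_j\}$, bounded by $\tau_j^{-m_u}$ and Lipschitz with constant $C\tau_j^{-m_u-1}$. Hence $\nu^{[j]}=\mathbb E(\nu\mid\mathcal F_j)$ has density

$$f^{[j]}(x)=\int\prod_u\varphi_{j,u}\big(x_u-\Phi^{[j]}_u(z)\big)\,\lambda(dz).\tag{5.4}$$

All these measures are supported in a fixed box $[-R,R]^M$.

For a measure $\nu'$ on this box with bounded block marginal densities, define the operator $G(\nu')$ on $\mathcal H=\bigoplus_uL^2([-R,R]^{m_u})$ by

$$\langle g,G(\nu')g\rangle=\int(g^+)^2\,d\nu'.$$

Its diagonal blocks are multiplications by the marginal densities. Its norm lies between the largest supremum of these densities and $d$ times that number.

**Lemma 5.2.**

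(a) *Almost surely, $\nu$ and all $\nu_Q$ have continuous marginal densities, $\|G(\nu^{[j]})-G(\nu)\|\to0$, and the off-diagonal blocks of $G(\nu)$ are compact.*

(b) *Almost surely, $\max_{Q\in\mathcal D_j}\|G(\nu_Q)\|\to0$.*

(c) *Let $S_1\supset S_2\supset\cdots$ be random subsets of a dyadic cube $Q$ that do not depend on the $v$th blocks of the shifts inside $Q$. If $\lambda(S_i)\to0$ almost surely, then the density of $(\Phi_v)_*(\lambda|_{S_i})$ tends to zero uniformly, almost surely.*

(d) *Fix $\ell$ and color the cubes of $\mathcal D_j$ independently and uniformly with $\ell$ colors, independently of the shifts. Let $\nu_a$ be the sum of $\nu_Q$ over the cubes of color $a$. Then $\|G(\nu_a)-G(\nu)/\ell\|\to0$ in probability as $j\to\infty$.*

Let $w_u$ be the $u$th marginal density of $\nu$, and put $O_u=\{w_u>0\}$. Since $w_u$ vanishes at the boundary of $O_u$, compactness alone does not give a spectral gap. We therefore pass to a core.

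Let $\nu'\le\nu$ and $\eta>0$. Call a product $E=\prod_uE_u$ of Borel sets *$\eta$-full* if, for every $u$, the $u$th marginal density of $\nu'|_E$ is at least $\eta$ on $E_u$. Here and below, statements about such sets hold factor by factor, up to Lebesgue null sets.

Start from the whole box and run cyclically through the blocks, each time deleting from $E_u$ the points at which the current marginal density is below $\eta$. The limit of this process is the *core* $E(\nu',\eta)$. It is $\eta$-full and contains every $\eta$-full product. Thus it grows when $\nu'$ grows or $\eta$ decreases. Deleting a set $S$ from a factor removes mass at most $\eta|S|$, so

$$\nu'\big(E(\nu',\eta)^c\big)\le C\eta.\tag{5.5}$$

**Lemma 5.3.** *The following hold almost surely.*

(a) *For $u\ne v$, the $v$th marginal density of $\nu$ restricted to $\{w_u(x_u)\le\epsilon\}$ tends to zero uniformly as $\epsilon\downarrow0$.*

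(b) *Every product of compact sets $K_u\subset O_u$ is contained in $E(\nu,\eta)$ for all small $\eta$.*

The last two lemmas are used for Theorem 3.

**Lemma 5.4.** *If $P$ is separating and $I\subset O_v$, then $\mathbb E\Lambda=O(1)$.*

**Lemma 5.5.** *Let $y=\theta+b+\zeta\in\mathbb R^{N_j}$, where $\theta$ and $b$ are fixed and $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\rho^2\|a\|_2^2/2}$ for all $a$. Let $\hat\theta$ keep the coordinates of $y$ selected in Step 2(b) and set the others to zero. Then, for every $S$,*

$$\mathbb E\|\hat\theta-\theta\|_2^2\le C\big(\|\theta_{S^c}\|_2^2+\rho^2\operatorname{pen}(S)+\|b\|_2^2+\rho^2\big).$$

**Proof of Theorem 1.** Steps 1–4 show that $\nu$ is almost surely separating with the sets $O_u=\{w_u>0\}$.

*Step 1: reduction to a finite-dimensional space.* Let $\nu'\le\nu$ and $E=E(\nu',\eta)$. Consider $G(\nu'|_E)$ on $\mathcal H_E=\bigoplus_uL^2(E_u)$. Its diagonal part is at least $\eta$. Its off-diagonal blocks are compact, by Lemma 5.2(a) and Proposition 2. Therefore its kernel $\mathcal N(\nu',\eta)$ is finite dimensional, and the rest of its spectrum is bounded away from zero. In particular, for $E=E(\nu,\eta)$ there is $\beta(\eta)>0$ with

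$$\beta(\eta)\operatorname{dist}^2\big(g,\mathcal N(\nu,\eta)\big)\le\int_E(g^+)^2\,d\nu,\qquad g\in\mathcal H_E.\tag{5.6}$$

It suffices to treat cubes $I\subset O_v$ with rational vertices. Put $c_0=\min_Iw_v$. By Lemma 5.3(a), choose $\epsilon>0$ so that the $v$th marginal density of $\nu$ restricted to

$$T=\{x:w_u(x_u)\le\epsilon\text{ for some }u\ne v\}$$

is at most $8^{-m_v}c_0/4$. For $u\ne v$, let $K_u\subset O_u$ be a finite union of rational cubes that contains a neighborhood of $\{w_u\ge\epsilon\}$. Put $K_v=I$, $K=\prod_uK_u$ and $K_{-v}=\prod_{u\ne v}K_u$.

Whenever $K\subset E(\nu',\eta)$, let $\mathcal V(\nu',\eta)$ be the space of restrictions to the sets $K_u$ of the elements of $\mathcal N(\nu',\eta)$. By Lemma 5.3(b), $\mathcal V(\nu,\eta)$ is defined for small $\eta$. It is finite dimensional and shrinks as $\eta$ decreases. We can therefore fix a rational $\eta$ with

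$$\mathcal V(\nu,\eta)=\mathcal V(\nu,\eta/2)=:\mathcal V.$$

We shall prove that

$$g_v\text{ is almost everywhere constant on }I\text{ for every }g\in\mathcal V.\tag{5.7}$$

Then (5.6) gives $V_I(g_v)\le\beta(\eta)^{-1}\int_E(g^+)^2d\nu$ for all bounded $g$. This is (2.1), since $E_u$ lies in the compact set $\{w_u\ge\eta\}\subset O_u$.

*Step 2: removing a thin part does not change $\mathcal V$.* We claim that

$$\nu'\le\nu\ \text{ and }\ \|G(\nu-\nu')\|<\min\{\eta/2,\beta(\eta)\}\quad\Longrightarrow\quad\mathcal V(\nu',\eta/2)=\mathcal V.\tag{5.8}$$

The marginal densities of $\nu-\nu'$ are below $\eta/2$, so

$$E(\nu,\eta)\subset E(\nu',\eta/2)\subset E(\nu,\eta/2).$$

The second inclusion gives $\mathcal V\subset\mathcal V(\nu',\eta/2)$.

Conversely, restrict an element of $\mathcal N(\nu',\eta/2)$ to $E=E(\nu,\eta)$, and let $h$ be its component orthogonal to $\mathcal N(\nu,\eta)$. Then $h^+=0$ $\nu'$-almost everywhere on $E$. By (5.6),

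$$\beta(\eta)\|h\|^2\le\int_E(h^+)^2\,d(\nu-\nu')\le\|G(\nu-\nu')\|\,\|h\|^2.$$

Hence $h=0$, which proves (5.8).

*Step 3: many cubes could destroy a nonconstant relation.* Let $\mathcal W$ be a subspace of $\bigoplus_uL^2(K_u)$. Say that $Q\in\mathcal D_j$ *violates* $\mathcal W$ if $\int_K(g^+)^2d\nu_Q>0$ for some $g\in\mathcal W$. Let $\pi_Q(\mathcal W)$ be the probability of this event when the shifts inside $Q$ are drawn afresh, with $\mathcal F_j$ and $\mathcal W$ held fixed. We show that if (5.7) fails, then

$$\sum_{Q\in\mathcal D_j}\pi_Q(\mathcal V)\to\infty.\tag{5.9}$$

Let $y\in I$ and let $j$ be large. A point $z$ contributes to $f^{[j]}(y,\cdot)$ outside $K_{-v}$ only if $|\Phi_v(z)-y|\le4\tau_j$ and $\Phi(z)\in T$. The total contribution of these points is at most

$$\tau_j^{-m_v}(8\tau_j)^{m_v}\,8^{-m_v}c_0/4=c_0/4.$$

The $v$th marginal density of $\nu^{[j]}$ is at least $3c_0/4$ on $I$, by Lemma 5.2(a). Thus $\int_{K_{-v}}f^{[j]}(y,\cdot)\ge c_0/2$.

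If $|y-y'|\le c_1\tau_j$ with $c_1\le1$, then (5.4) also gives

$$\int|f^{[j]}(y,\cdot)-f^{[j]}(y',\cdot)|\le Cc_1\tau_j^{-m_v}\,\nu\{|x_v-y|\le5\tau_j\}\le Cc_1\|w_v\|_\infty.$$

Choose $c_1$ so that this is at most $c_0/4$. For such $y,y'\in I$,

$$\int_{K_{-v}}\min\{f^{[j]}(y,\cdot),f^{[j]}(y',\cdot)\}\ge c_0/4.\tag{5.10}$$

Suppose that $g\in\mathcal V$ and $0<|I\cap\{g_v>t\}|<|I|$ for some $t$. Slide a cube of side $c_1\tau_j$ from an interior density point of $\{g_v>t\}$ to one of its complement. For all large $j$ we find a cube $J\subset I$ of that side on exactly half of which $g_v>t$. Put

$$\Gamma=\{x\in K:x_v\in J,\ g^+(x)\ne0\}.$$

If $y,y'\in J$ and $g_v(y)>t\ge g_v(y')$, then for each $x_{-v}\in K_{-v}$ at least one of $(y,x_{-v})$ and $(y',x_{-v})$ belongs to $\Gamma$. Averaging (5.10) over these pairs gives $\nu^{[j]}(\Gamma)\ge c_0|J|/8$.

For large $j$ we have $c_1\tau_j\ge\tau_{j+1}$. By (5.3), every fresh copy of $\nu_Q$ then gives $\Gamma$ mass at most $Cj^{-10}|J|$, and any positive mass is a violation. The expectations of these masses sum to $\nu^{[j]}(\Gamma)$. Hence $\sum_Q\pi_Q(\mathcal V)\ge cj^{10}$, which proves (5.9).

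*Step 4: the contradiction.* By the definition of $\mathcal V$, no cube actually violates it. Suppose that (5.7) fails with positive probability. There are only countably many choices of $v,I,K,\eta$ and of an integer $\ell$. Hence, for one nonrandom choice, there is an event $\mathcal E$ of positive probability on which $\mathcal V$ is defined as above, (5.9) holds and

$$\|G(\nu)\|/\ell<\min\{\eta/2,\beta(\eta)\}.$$

Color $\mathcal D_j$ as in Lemma 5.2(d). For each color $a$, put $\mathcal W_a=\mathcal V(\nu-\nu_a,\eta/2)$, or $\mathcal W_a=\{0\}$ if this is undefined. Condition on $\mathcal F_j$, the colors and the shifts inside the cubes of the other colors. Then $\mathcal W_a$ is fixed, and the cubes of color $a$ violate it independently. For every $b>0$, the event

$$\Big\{\sum_{Q\text{ of color }a}\pi_Q(\mathcal W_a)\ge b,\ \text{and no cube of color }a\text{ violates }\mathcal W_a\Big\}\tag{5.11}$$

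therefore has probability at most $e^{-b}$.

On $\mathcal E$, outside an event whose probability tends to zero as $j\to\infty$, Lemma 5.2(d) and (5.8) give $\mathcal W_a=\mathcal V$ for every $a$. By (5.9), the event (5.11) then occurs for some color once $j$ is large. Thus $\Pr(\mathcal E)\le\ell e^{-b}$ for every $b$, a contradiction.

This proves (5.7). Lemmas 5.1 and 2.1 now show that $\Phi_*\mu$ is almost surely separating. Its open sets are the unions over $k$ of the sets $\{w_u>0\}$.

*Step 5: regular points.* Suppose that $\Phi^\circ$ is $C^1$ and that $\mu$ has a continuous density. Let $z_0$ be an interior point of $B$ that satisfies the requirements of part (b). Assume for now that, for every grid coordinate $z_i$, the map $(\Phi_v,z_i)$ has a surjective derivative at $z_0$. Let $B'$ be a small ball about $z_0$.

Since $\Phi^{[k]}\to\Phi$ in $C^1$, the left side of (5.2) is at most $C2^{-j(D-m_u)}\tau_{j+1}^{m_u}$ for $z\in B'$ and large $k$. As $D>m$, (5.2) holds on $B'$ for large $k$. So $B'\setminus A_k$ is covered by $D$ sets of the form $\{z_i\in S_i\}$, with $|S_i|\le C/k$.

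Each $(\Phi_v,z_i)$ has a bounded density under $\mu|_{B'}$. Hence $(\Phi_v)_*(\mu|_{B'\setminus A_k})$ has density at most $C/k$. The density of $(\Phi_v)_*(\mu|_{B'})$ is bounded below near $\Phi_v(z_0)$. Therefore $w_v(\Phi_v(z_0))>0$ for large $k$.

The derivative of $\Phi_v$ at $z_0$ has a nonzero kernel. The temporary assumption holds as soon as some kernel vector has all its grid coordinates nonzero. Every $z_0$ in part (b) is thus covered by a grid from a fixed countable dense family of rotations.

*Step 6: general generic maps.* The continuous maps on $B$ that send $\mu|_B$ to a separating measure form an analytic, hence universally measurable, set. Indeed, (2.1) need only be checked for rational cubes and boxes and a countable family of continuous $g$, and the only other quantifier is an existential one over open sets. The same holds in $C^1$ when the conclusion of Step 5 is added.

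Let $\Phi$ now be the map of Condition 2, and let $B$ be a ball as in Definition 2. Apply the preceding steps with $\Phi^\circ=\Phi$ and an independent $U$. By Fubini's theorem, there is a fixed smooth $U_0$ such that $\Phi+U_0$ has the stated properties on $B$ almost surely. By Definition 2, so does $\Phi$. Cover $\mathcal U$ by the interiors of countably many such balls, use countably many rotations and apply Lemma 2.1. □

**Proof of Theorem 2.** A measure with $\dim_\mu<m$ almost everywhere is carried by a countable union of sets of Hausdorff dimension less than $m$. So Proposition 3 applies to $\Phi_u$. The inverse of an injective Borel map is Borel. By Fubini's theorem and the equivalence of laws, for almost every $\Phi$ there is thus a Borel map $\Psi$ with $X=\Psi(X_u)$ $P$-almost surely.

Let $v\ne u$ and let $g_v$ be any bounded Borel function. Taking $g_u=-g_v\circ\Psi_v$ and the other components equal to zero gives $g^+=0$ $P$-almost surely. Hence (2.1) fails on every cube. □

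**Proof of Theorem 3.** Condition on the covariates. By Condition 4, there is $g^*\in\mathcal S_n$ with $\max_u\|g_u^*-g_u\|_\infty\le Cn^{-1/2}$ and $\|g^*\|\le C$.

Let $\psi$ have mean zero and norm one in $L^2(I)$. The functional $h\mapsto\int_Ih_v\psi$ has norm at most $\Lambda^{1/2}$ on $(\mathcal S_n,\|\cdot\|_*)$. Let $h$ be its Riesz representer. The normal equations for $\check g$ give

$$\int_I(\check g_v-g_v^*)\psi=P_n(\varepsilon h^+)+P_n\big((g-g^*)^+h^+\big)-\frac{\langle g^*,h\rangle}{n}.$$

The first term is sub-Gaussian with variance factor at most $\rho^2$. The other two are at most $C(\Lambda/n)^{1/2}$ in absolute value, by the Cauchy–Schwarz inequality. Since $\psi$ is arbitrary, $y_j=\theta_j+b_j+\zeta_j$, where $\zeta_j$ satisfies the hypothesis of Lemma 5.5 and

$$\sum_j\|b_j\|_2^2\le C(1+\Lambda)/n.$$

Put $s=s_v$, $p=\min(p_v,2)$ and $s'=s+m_v/2-m_v/p$. Then $s'>m_v/2$, and (2.2) gives $\|\theta_j\|_p\le C2^{-js'}$. The omitted levels, with $N_j>n$, therefore contribute $O(1/n)$ to the loss.

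Choose $j_*$ with $2^{j_*}\asymp n^{1/(2s+m_v)}$. For $j\le j_*$, apply Lemma 5.5 with all coordinates in $S$, so that $\operatorname{pen}(S)=N_j$. For $j=j_*+i$, let $S$ index the $k=\lfloor N_{j_*}i^{-3}\rfloor$ coefficients of largest absolute value. Then $\operatorname{pen}(S)\le CN_{j_*}i^{-2}$ and

$$\|\theta_{j,S^c}\|_2^2\le(k+1)^{1-2/p}\|\theta_j\|_p^2\le C2^{-2j_*s}\,i^32^{-2is'}.$$

Summing over levels bounds the conditional risk by

$$C2^{-2j_*s}+C(1+\Lambda)\frac{N_{j_*}+\log n}{n}\le C(1+\Lambda)n^{-2s/(2s+m_v)}.$$

Lemma 5.4 gives the upper bound.

For the lower bound, set the other components to zero and divide $I$ into $k^{m_v}$ equal cubes, with $k\asymp n^{1/(2s+m_v)}$. The interiors of at least half of them have marginal probability at most $2k^{-m_v}$. In each of these, place a smooth mean-zero bump of height $\pm ck^{-s}$. For small $c$, all the resulting functions lie in the Besov ball. Changing one sign gives a Kullback–Leibler divergence of at most $Cnk^{-2s-m_v}=O(1)$. Assouad's lemma [Tsybakov (2009)] yields maximal risk at least $ck^{-2s}$. □

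## APPENDIX: Proofs of lemmas

**Proof of Lemma 2.1.** Let $I\subset O_v$ be a cube. By Lebesgue's covering lemma, $I$ is a finite union of small cubes, each contained in some $O_v^{(i)}$, any two of which are joined by a chain with overlaps of positive volume. For overlapping $I'$ and $I''$, the squared difference of the means of $f$ on them is at most

$$2\{V_{I'}(f)+V_{I''}(f)\}/|I'\cap I''|.$$

Thus $V_I(f)\le C\sum_{I'}V_{I'}(f)$. Apply (2.1) to each term and take the union of the compact sets. □

**Proof of Lemma 5.1.** Averaging over $L$ alone gives

$$\Pr\big(|\Phi_u^{[k]}(z')-\Phi_u^{[k]}(z)|\le\tau\big)\le\big(2\tau/|z-z'|\big)^{m_u}.$$

By Markov's inequality, (5.2) fails at $z$ with probability at most

$$Cj^{10}\int_{Q_j(z)}|z-z'|^{-m}\,\mu(dz').$$

If $\dim_\mu(z)>m$, summation over dyadic annuli shows that this integral decreases geometrically in $j$. The bound does not depend on $k$. Together with the choice of the grid, this gives $\Pr(z\notin A_k)\to0$ for $\mu$-almost every $z$. The first assertion follows from Fubini's theorem.

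By (5.2), any cube $J$ of side $\tau_{j+1}$ has mass at most $j^{-10}|J|$ under $(\Phi_u^{[k]})_*(\mu|_{A_k\cap Q})$. On $A_k\cap Q$, both $\Phi^{[j]}-\Phi^{[k]}$ and $\Phi^{[j+1]}-\Phi^{[k]}$ are constant, and $|\Phi-\Phi^{[j+1]}|\le2\tau_{j+1}$. Covering by cubes of side $\tau_{j+1}$ proves (5.3) and its variants. □

**Proof of Lemma 5.2.** We start with one concentration bound. Let $S$ be a finite sum of independent random measures on the box, each with marginal densities at most $Cj^{-10}$. Suppose that $S$ always has a density with Lipschitz constant at most $2^{Cj^2}$. Then, with probability at least $1-e^{-j^2}$,

$$\|G(S)-G(\mathbb ES)\|\le C'j^{-4}\big(1+\|G(\mathbb ES)\|\big).\tag{A.1}$$

To see this, partition the box into equal cubes of side about $2^{-C''j^2}$ and spread each measure uniformly within each cube. For large $C''$, this changes $G(S)$ and $G(\mathbb ES)$ by at most $j^{-4}$. It also preserves the bounds on the marginals.

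Let $\mathcal H_0\subset\mathcal H$ be the corresponding space of step functions. The logarithm of its dimension is $O(j^2)$. For a signed measure that is uniform on each cube, $G$ leaves $\mathcal H_0$ invariant and acts on $\mathcal H_0^\perp$ as multiplication by the marginal densities. The values of these densities are diagonal entries of $G|_{\mathcal H_0}$, so $\|G\|=\|G|_{\mathcal H_0}\|$. Proposition 1 on $\mathcal H_0$, with $b=Cj^{-10}$, gives (A.1).

Next let $\lambda'\le\lambda$ be fixed and put $\nu'=\Phi_*\lambda'$. Define $\nu'^{[i]}$ by (5.4) with $\lambda'$ in place of $\lambda$. Given $\mathcal F_i$, the measure $\nu'^{[i+1]}$ is a sum of independent terms indexed by $Q\in\mathcal D_i$, and its mean is $\nu'^{[i]}$. By Lemma 5.1, the terms have marginal densities at most $Ci^{-10}$. So (A.1) applies at every level $i$.

We have $\prod_i(1+C'i^{-4})<\infty$, and $\nu'^{[i]}\to\nu'$ weakly. Hence, with probability at least $1-2e^{-j^2}$, the operators $G(\nu'^{[i]})$ converge in norm to $G(\nu')$, and

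$$\|G(\nu')-G(\nu'^{[j]})\|\le Cj^{-3}\big(1+\|G(\nu'^{[j]})\|\big).\tag{A.2}$$

The constant does not depend on $\lambda'$. The same argument applies to the block $v$ alone, and then uses only the $v$th blocks of the shifts of cubes charged by $\lambda'$.

(a) As $j$ is arbitrary, norm convergence holds almost surely. The continuous marginal densities of $\nu'^{[i]}$ therefore converge uniformly. The off-diagonal blocks of $G(\nu'^{[i]})$ have bounded kernels, so their limits are compact. Take $\lambda'=\lambda$ and $\lambda'=\lambda|_Q$.

(b) For $Q\in\mathcal D_j$, Lemma 5.1 gives $\|G(\nu_Q^{[j]})\|\le Cj^{-10}$. Apply (A.2) to the $O(2^{Dj})$ cubes of $\mathcal D_j$ and use the Borel–Cantelli lemma.

(c) Condition on all shifts except the $v$th blocks of those inside $Q$, and apply the one-block form of (A.2) to $\lambda|_{S_i}$. With probability at least $1-2e^{-j^2}$, the density in question is at most $C\{j^{-3}+\tau_j^{-m_v}\lambda(S_i)\}$. Letting $i$ and then $j$ tend to infinity proves convergence in probability. Monotonicity in $i$ gives almost sure convergence.

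(d) Given $\mathcal F_j$, apply (A.1) to the measures $1\{Q\text{ has color }a\}\nu_Q^{[j]}$, whose sum has mean $\nu^{[j]}/\ell$. Then condition on the colors and use (A.2) and part (a). □

**Proof of Lemma 5.3.** (a) The set $\{z:w_u(\Phi_u(z))\le\epsilon\}$ depends only on the $u$th blocks of the shifts. Its $\lambda$-measure is at most $C\epsilon$. Apply Lemma 5.2(c) in each cube of $\mathcal D_k$.

(b) Fix $u\ne v$. For a dyadic cube $Q$, let $w_u^Q$ be the $u$th marginal density of $\nu-\nu_Q$, and put

$$N_{Q,\eta}=\{w_u^Q>0\}\setminus E_u(\nu-\nu_Q,\eta).$$

This set does not depend on the shifts inside $Q$. By (5.5), it decreases to a Lebesgue null set as $\eta\downarrow0$. Lemma 5.2(c) therefore applies to the sets $\{z\in Q:\Phi_u(z)\in N_{Q,\eta}\}$. So, almost surely and for all $Q$, the $v$th marginal density of $\nu_Q$ restricted to $\{x_u\in N_{Q,\eta}\}$ tends to zero uniformly.

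Given $\epsilon>0$, Lemma 5.2(b) provides a level $j$ such that $w_u^Q>0$ on $\{w_u>\epsilon\}$ for all $Q\in\mathcal D_j$. For these finitely many cubes,

$$E_u(\nu,\eta)^c\subset\{w_u\le\epsilon\}\cup N_{Q,\eta}.$$

Sum over $Q$, let $\eta\downarrow0$, and then use (a). We find that the $v$th marginal density of $\nu$ restricted to $\{x_u\notin E_u(\nu,\eta)\}$ tends to zero uniformly.

For small $\eta$, the restriction of $\nu$ to $\{x_u\in E_u(\nu,\eta)\text{ for all }u\ne v\}$ thus has $v$th marginal density at least $\frac12\min_{K_v}w_v\ge\eta$ on $K_v$. Adding $K_v$ to the $v$th factor of the core leaves it $\eta$-full. By maximality, $K_v\subset E_v(\nu,\eta)$. □

**Proof of Lemma 5.4.** We construct quadratic forms $V_0,V_1,\dots$ and compact sets $K_1,K_2,\ldots\subset O$, none of which depends on $n$. Put $V_0(h)=V_I(h_v)$. Given $V_i$, use (2.1) to choose $K_{i+1}$, a product of finite unions of cubes, such that

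$$V_i(h)\le C\int_{K_{i+1}}(h^+)^2\,dP.\tag{A.3}$$

Enlarge each of these cubes slightly within its set $O_u$. Let $V_{i+1}(h)$ be the sum of $V_{I'}(h_u)$ over all the enlarged cubes $I'$.

Let $h\in\mathcal S_n$, with $n$ large. Every polynomial piece that meets one of the original cubes lies in its enlargement. On the original cube, $h_u$ therefore differs from its mean over the enlargement by at most $C\{n^{1-\gamma}V_{i+1}(h)\}^{1/2}$.

So, on $K_{i+1}$, the function $h^+$ is within this order of a function that is constant on the cells of a fixed finite partition. For the latter functions, the $L^\infty(P)$ and $L^2(P)$ norms are equivalent. Hence, off a $P$-null set that does not depend on $h$,

$$1_{K_{i+1}}(h^+)^2\le Cn^{1-\gamma/2}F(h),\qquad F(h)=\int_{K_{i+1}}(h^+)^2\,dP+n^{-\gamma/2}V_{i+1}(h).$$

Associate with each observation $X$ the quadratic form

$$n^{-1}\big\{1_{K_{i+1}}(X)\,h^+(X)^2+n^{-\gamma/2}V_{i+1}(h)\big\}.$$

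These forms are independent and bounded by $Cn^{-\gamma/2}F$, and their sum has mean $F$. Apply Proposition 1 with $F$ as the inner product, modulo its kernel. With probability at least $1-Cn\exp(-cn^{\gamma/2})$, the sum is at least $F/2$. By (A.3), on this event,

$$V_i(h)\le C\big\{P_n(h^+)^2+n^{-\gamma/2}V_{i+1}(h)\big\}\qquad\text{for all }h\in\mathcal S_n.$$

Iterate $\lceil2/\gamma\rceil$ times and bound the last form by $C\|h\|^2$. This gives $\Lambda\le C$ with probability $1-O(1/n)$. Since $\Lambda\le n$ always, the lemma follows. □

**Proof of Lemma 5.5.** Integrating the hypothesis against a Gaussian vector $a$ gives $\mathbb E\exp\{\|\zeta_S\|_2^2/(4\rho^2)\}\le2^{k/2}$ when $S$ has $k$ elements. There are at most $e^{\operatorname{pen}(S)}$ such sets, and $\operatorname{pen}(S)\ge k$. Put

$$\Delta=\max_S\{\|\zeta_S\|_2^2-8\rho^2\operatorname{pen}(S)\}.$$

Then $\mathbb Ee^{\Delta/(4\rho^2)}\le\sum_{k\ge0}(\sqrt2/e)^k$, so $\mathbb E\Delta\le C\rho^2$.

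Put $\delta=b+\zeta$. The definition of $\hat S$ gives

$$\|\hat\theta-\theta\|_2^2+64\rho^2\operatorname{pen}(\hat S)\le\|\theta_{S^c}\|_2^2+64\rho^2\operatorname{pen}(S)+2\langle\delta,\hat\theta-\theta_S\rangle.$$

The last term is at most

$$4\|\delta_S\|_2^2+4\|\delta_{\hat S}\|_2^2+\tfrac12\|\hat\theta-\theta\|_2^2+\tfrac12\|\theta_{S^c}\|_2^2.$$

For every set $S'$ we have $\|\delta_{S'}\|_2^2\le2\|b\|_2^2+2\Delta+16\rho^2\operatorname{pen}(S')$. The terms in $\operatorname{pen}(\hat S)$ cancel, and taking expectations completes the proof. □
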